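# A Hypercontractivity Approach to One-Pass Database De-anonymization with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated databases with $n$ entries of length $m$ can be matched when the growth rate $R=\frac1m\log n$ is below the mutual information. This paper determines the memory that this requires for i.i.d. databases over finite alphabets whose columns are released one at a time. Each anonymized entry is tracked by its own register of $s\log_2 n$ bits, which is updated with free access to all labeled columns released so far. Let $\varphi$ be the information bottleneck function of the source and $\eta$ its strong data processing constant. For $s>1/\eta$, the matching capacity is the positive root of $R=\varphi(sR)$, and a strong converse holds. For $s<1/\eta$, the capacity is zero, and matching any constant fraction of the entries takes $n^{\Omega(1)}$ columns. For binary symmetric databases with correlation $\rho$, we also allow all entries to share one memory of $sn\log_2 n$ bits, $s\ge2$. The capacity is then $\min\{\rho^2,s\rho^4\}$ up to absolute constant factors.

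## I. Introduction

Anonymized records can be re-identified by comparing them with a correlated labeled database [2]. Shirani, Garg and Erkip [1] modeled each entry as a growing prefix of a random process. They showed that the mutual information is the critical growth rate for matching almost all entries. Other work treats exact matching [3], Gaussian databases [4] and synchronization errors [5]. The attacker in these works holds both databases in full. When the entries are time series, however, an attacker may keep only a running profile of each pseudonym. We ask how far the storage used by the scheme of [1] can be reduced.

A profile needs about $\log_2 n$ bits to name one of $n$ members. That many bits also suffice if the profile is computed from the complete entry, since it can be the decoded label. We show that a profile maintained in one pass must be longer by a factor that we determine. For i.i.d. databases over finite alphabets, with the columns of both databases released over time, the results are as follows.

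1. With a separate register of $s\log_2 n$ bits for each anonymized entry, we find the capacity for every $s\ne1/\eta$. It reaches the mutual information only when the register can hold the entry's minimal sufficient statistic losslessly (Corollary 1).
2. In the same model, the number of columns needed jumps from $O(\log n)$ to $n^{\Omega(1)}$ as $s$ falls below $1/\eta$ (Theorems 1 and 2).
3. For binary symmetric databases and a shared memory of at least $2n\log_2n$ bits, we find the capacity up to absolute constants (Theorem 3).

The closest information-theoretic work concerns identification from compressed data [6], [7]. There each vector is compressed without reference to the other database, and our matching scheme is of that kind. Those converses do not cover our registers, which may run tests against the labeled database, keep candidate lists, and overwrite old data.

Memory lower bounds for one-pass learning were developed in [8]–[10]. The optimal order for noisy parity was recently obtained in [11], and [12] studies finite classes with noisy labels. In those models the examples count against the memory. Here the labeled columns are free, and we seek the exact leading constants of both memory and sample size, which to our knowledge those results do not give. Dagan and Shamir [13] proved memory bounds for finding one correlated pair when the correlation is polynomially small. Our correlation is fixed.

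The main step of our converse shows that a register continues to satisfy the hypercontractive inequality of the source, once posterior atoms that have grown too large are discarded. Discarding such atoms is an idea from [8], [9]. The proof that the inequality survives each new column adapts the symmetrization method for sampling $L^p$ norms [18].

Sections II–IV give the notation, the model and the tools. Section V describes the matching scheme, and Section VI proves the converse. Section VII treats special sources and shared memory, and Section VIII concludes.

## II. Notation

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. Relative entropy is denoted by $D$ and Rényi divergence of order $p$ by $D_p$. For a distribution $\mu$, let $\|f\|_{q,\mu}=(\sum_u\mu(u)|f(u)|^q)^{1/q}$. We omit $\mu$ when it is uniform on $[n]$. The conjugate exponent of $q$ is $q'$.

## III. Problem Formulation

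Fix a distribution $P_{XY}(x,y)=P_X(x)W(y|x)$ on a finite set $\mathcal X\times\mathcal Y$. We assume that both marginals have full support and that $I_0=I(X;Y)>0$.

**Definition 1 (Correlated Databases).** The labeled database $\mathbf X=(X_{i,t})_{i\in[n],t\in[m]}$ has i.i.d. symbols with law $P_X$. The labeling $\sigma$ is an independent uniform permutation of $[n]$. Given $(\mathbf X,\sigma)$, the symbols of the anonymized database $\mathbf Y$ are independent, with $Y_{j,t}\sim W(\cdot|X_{\sigma(j),t})$. The first $t$ columns of $\mathbf X$ are denoted by $\mathbf X^t$.

This is the i.i.d. model of [1].

**Definition 2 (One-Pass Scheme).** A scheme with $K$-state registers starts from fixed states $M_{j,0}$ and computes
$$M_{j,t}=f_{j,t}(M_{j,t-1},Y_{j,t},\mathbf X^t)\in[K],\qquad j\in[n],\ t\in[m].$$
It then outputs a map $\hat\sigma:[n]\to[n]$ as a function of $\mathbf X$ and all the final states. Its *accuracy* is $\frac1n\sum_jP(\hat\sigma(j)=\sigma(j))$.

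The update and output functions are arbitrary. Randomness independent of the data may be used at no cost. In the converse proofs we fix its best value.

**Definition 3 (Capacity).** A rate $R>0$ is *matchable with memory* $s>0$ if there are sizes $n=n_m$ with $\frac1m\log n\to R$ and schemes with $K\le n^s$ whose accuracy tends to one. The capacity $C(s)$ is the supremum of these rates, or zero if there are none.

**Remark 1.** If $m$ is a large enough multiple of $n\log n$, every $s>1$ suffices. A register can test one candidate per block of $O(\log n)$ columns by counting the joint type, and keep the first candidate that passes. A memory lower bound beyond $s=1$ must therefore limit $m$.

## IV. Preliminaries

With $U$ ranging over finite random variables such that $U-Y-X$ is a Markov chain, define
$$\varphi(r)=\max_{I(U;Y)\le r}I(U;X),\qquad \eta=\sup_{I(U;Y)>0}\frac{I(U;X)}{I(U;Y)}.$$
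The function $\varphi$ is continuous, concave and nondecreasing, and $\varphi(r)\le\min\{\eta r,I_0\}$. Its slope at zero is $\eta\in(0,1]$. For $\lambda\ge0$, put
$$c_\lambda=\sup_{r\ge0}\,[\varphi(r)-\lambda r]=\max_U\,[I(U;X)-\lambda I(U;Y)].$$

**Proposition 1 (Ahlswede and Csiszár [14]).** For all $r,\epsilon>0$ there are a block length $b$ and a map $\psi$ on $\mathcal Y^b$ with at most $e^{br}$ values such that $I(X^b;\psi(Y^b))\ge b(\varphi(r)-\epsilon)$, where $(X^b,Y^b)\sim P_{XY}^{\otimes b}$.

For a function $f$ on $\mathcal Y$, write $Wf(x)=\sum_yW(y|x)f(y)$.

**Definition 4 (Admissible Triple).** Let $0<a<1/4$ and $0<\lambda\le1$. Define $p\ge q>1$ by $1/p=1-a$ and $1/q=1-\lambda a$. The triple $(a,\lambda,A)$ is *admissible* if some distribution $\nu$ with full support on $\mathcal Y$ satisfies
$$\|Wf\|_{p,P_X}\le A\|f\|_{q,\nu}\qquad\text{for all }f\ge0.\tag{1}$$

Taking $f=1$ shows that $A\ge1$. Related inequalities are used to prove strong converses in [19].

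**Lemma 1.** Fix $\lambda\in(0,1]$ and $\epsilon>0$. For all sufficiently small $a$:

(i) if $\lambda>\eta$ or $\lambda=1$, then $(a,\lambda,1)$ is admissible;

(ii) the triple $(a,\lambda,e^{a(c_\lambda+\epsilon)})$ is admissible.

*Proof.* (i) Take $\nu=P_Y$. The case $\lambda=1$ is Jensen's inequality. Otherwise, let $q^*(p)$ be the least $q$ for which (1) holds with $A=1$. It is known that $(q^*(p)-1)/(p-1)\to\eta$ as $p\downarrow1$ ([15] and [16, Theorems 1(e) and 4]). Our exponents satisfy $(q-1)/(p-1)\to\lambda>\eta$.

(ii) For a distribution $Q$ on $\mathcal Y$, let $Q_X=\sum_yQ(y)P_{X|Y=y}$ and
$$\Psi(Q)=D(Q_X\|P_X)-\lambda D(Q\|P_Y).$$
The upper concave envelope of $\Psi$ equals $c_\lambda$ at the interior point $P_Y$. A supporting hyperplane there gives a function $g$ on $\mathcal Y$ with $\mathbb E_{P_Y}g=0$ and $\Psi(Q)\le c_\lambda+\mathbb E_Qg$ for all $Q$. Set $\nu(y)=P_Y(y)e^{ag(y)}/z$. The normalizer satisfies $\log z=O(a^2)$.

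By homogeneity we may assume $f=Q/P_Y$. Then
$$\log\|Wf\|_{p,P_X}=aD_p(Q_X\|P_X)=aD(Q_X\|P_X)+o(a),$$
uniformly in $Q$ by Dini's theorem. By Jensen's inequality, again uniformly in $Q$,
$$\log\|f\|_{q,\nu}=\frac1q\log\frac{\mathbb E_Q[f^{q-1}e^{ag}]}{z}\ge a\lambda D(Q\|P_Y)+a\mathbb E_Qg-O(a^2).$$
The difference of the two logarithms is at most $ac_\lambda+o(a)$. ∎

We also use the following standard inequalities [17], [21]. Here $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs.

**Proposition 2.**

(i) (Symmetrization) For independent finite-valued $x_1,\dots,x_n$ and a bounded family of functions $h(i,x)$,
$$\mathbb E\sup_h\sum_i\big(h(i,x_i)-\mathbb Eh(i,x_i)\big)\le2\,\mathbb E\sup_h\sum_i\varepsilon_ih(i,x_i).$$

(ii) (Contraction) If $\mathcal V\subseteq[0,z]^n$ and $\Phi$ is $L$-Lipschitz on $[0,z]$, then
$$\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_i\Phi(v_i)\le L\,\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_iv_i.$$

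(iii) (Khintchine) For $k\ge2$, $(\mathbb E|\sum_i\varepsilon_iv_i|^k)^{1/k}\le(k\sum_iv_i^2)^{1/2}$.

## V. One-Pass Matching Scheme

The scheme quantizes each anonymized entry block by block. It then matches the quantized entries one at a time, as in [1], [6], [7].

**Theorem 1.** Every rate $R$ with $R<\varphi(sR)$ is matchable with memory $s$.

*Proof.* By continuity, there is $r<sR$ with $\varphi(r)>R$. Proposition 1 gives $b$, $\psi$ and $R'>R$ such that $\psi$ has at most $e^{br}$ values and $I(X^b;\psi(Y^b))>bR'$. Each register stores the value of $\psi$ on every completed block, together with the unfinished block. For large $m$ this takes at most $e^{rm}|\mathcal Y|^b\le n^s$ states.

At the end, score each pair $(i,j)$ by summing the information density of $(X^b,\psi(Y^b))$ over the completed blocks. Match $j$ to $i$ if $i$ is the only label whose score exceeds $mR'$.

The true label passes with probability tending to one, by the law of large numbers. For a false label, the exponential of the score has mean at most one, so it passes with probability at most $e^{-mR'}$. The error probability of each entry is therefore at most $o(1)+ne^{-mR'}\to0$. ∎

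## VI. Converse

The scheme above ignores the labeled database until the last column has arrived. The main result shows that consulting it earlier gains nothing.

**Theorem 2.** Consider one-pass schemes with $K\le n^s$.

(i) If $\frac1m\log n\to R$ and $R>\varphi(sR)$, then there is $c>0$ such that every scheme has accuracy at most $n^{-c}$ for all large $m$.

(ii) If $s<1/\eta$, then there is $c>0$ such that, for all large $n$ and all $m\le n^c$, every scheme has accuracy at most $n^{-c}$.

Let $\tilde Y=P_{X|Y}(\cdot|Y)$ be the minimal sufficient statistic of $Y$ for $X$.

**Corollary 1.** If $s<1/\eta$, then $C(s)=0$. If $s>1/\eta$, then $C(s)$ is the unique positive root of $R=\varphi(sR)$, and $C(s)=I_0$ if and only if $s\ge H(\tilde Y)/I_0$.

*Proof.* The function $\varphi(sR)-R$ is concave. It vanishes at zero with slope $s\eta-1$ and is negative for $R>I_0$. Theorems 1 and 2 thus give the capacity.

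Next, $I(U;X)=I_0$ forces $P_{X|U}(\cdot|U)=\tilde Y$ almost surely, and hence $I(U;Y)\ge H(\tilde Y)$. Equality is attained by $U=\tilde Y$. So $\varphi(sI_0)=I_0$ exactly when $sI_0\ge H(\tilde Y)$. ∎

At rate $I_0$, the condition $s\ge H(\tilde Y)/I_0$ says that a register holds at least $mH(\tilde Y)$ nats to first order.

### A. Adding One Column

Fix an admissible triple $(a,\lambda,A)$ with its $p,q,\nu$, and put
$$\tau=n^{-4a},\qquad \nu_{\min}=\min_y\nu(y),\qquad B=2p\sqrt{q'}/\nu_{\min}.$$
Let $\mu$ be a distribution with full support on a finite set $\mathcal U$. For a nonnegative matrix $T$ indexed by $[n]\times\mathcal U$, define
$$\|T\|_\mu=\sup\{\|TF\|_p:F\ge0,\ \|F\|_{q,\mu}\le1\},\qquad TF(i)=\sum_uT(i,u)F(u).$$
The *pruned* matrix deletes each element that exceeds a fraction $\tau$ of its column sum:
$$T^\circ(i,u)=T(i,u)\,\mathbb 1\Big\{T(i,u)\le\tau\sum_{i'}T(i',u)\Big\}.$$
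For $x\in\mathcal X^n$, let $T^x(i,(u,y))=T^\circ(i,u)W(y|x_i)$.

**Lemma 2.** If $x_1,\dots,x_n$ are i.i.d. with law $P_X$, then
$$\mathbb E\|T^x\|_{\mu\otimes\nu}\le(A+Bn^{-a})\|T\|_\mu.$$

*Proof.* Let $N=\|T\|_\mu$ and $N_x=\|T^x\|_{\mu\otimes\nu}$. Throughout, $F\ge0$ ranges over the unit ball of $L^q(\mu\otimes\nu)$. Put $F_y=F(\cdot,y)$ and
$$h_F(i,x_i)=\sum_yW(y|x_i)\,T^\circ F_y(i),$$
so that $N_x^p=\sup_F\frac1n\sum_ih_F(i,x_i)^p$.

*Step 1: a fixed test function.* Apply (1) for each $i$, and then Minkowski's inequality, which is valid because $q\le p$:
$$\Big[\frac1n\sum_i\mathbb Eh_F(i,x_i)^p\Big]^{1/p}\le A\Big\|\Big(\sum_y\nu(y)(T^\circ F_y)^q\Big)^{1/q}\Big\|_p\le A\Big[\sum_y\nu(y)\|T^\circ F_y\|_p^q\Big]^{1/q}\le AN.\tag{2}$$

*Step 2: correlation with random signs.* Fix $x$. By Hölder's inequality,
$$\sup_F\frac1n\sum_i\varepsilon_ih_F(i,x_i)\le\|G\|_{q',\mu\otimes\nu},\qquad G(u,y)=\frac{\sum_i\varepsilon_iT^\circ(i,u)W(y|x_i)}{n\mu(u)\nu(y)}.$$
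Let $\bar T(u)=\sum_iT(i,u)/(n\mu(u))$. Pruning ensures that $\sum_iT^\circ(i,u)^2\le\tau(\sum_iT(i,u))^2$. Khintchine's inequality therefore gives
$$\big(\mathbb E_\varepsilon|G(u,y)|^{q'}\big)^{1/q'}\le\sqrt{q'\tau}\,\bar T(u)/\nu_{\min}.$$
For every $f\ge0$ on $\mathcal U$, we have $\mathbb E_\mu[\bar Tf]=\|Tf\|_1\le N\|f\|_{q,\mu}$. By duality, $\|\bar T\|_{q',\mu}\le N$. Jensen's inequality now yields
$$\mathbb E_\varepsilon\sup_F\frac1n\sum_i\varepsilon_ih_F(i,x_i)\le\sqrt{q'\tau}\,N/\nu_{\min}.\tag{3}$$

*Step 3: all test functions at once.* For fixed $x$, every value $h_F(i,x_i)$ lies in $[0,n^{1/p}N_x]$. On this interval the map $v\mapsto v^p$ has Lipschitz constant $pn^aN_x^{p-1}$. Let $Z=(\mathbb EN_x^p)^{1/p}$. Symmetrization and contraction, combined with (2) and (3), give
$$Z^p\le(AN)^p+Bn^a\sqrt\tau\,N\,\mathbb EN_x^{p-1}\le(AN)^p+Bn^{-a}NZ^{p-1}.$$
Either $Z\le AN$, or division by $Z^{p-1}$ gives $Z\le AN+Bn^{-a}N$. Finally, $\mathbb EN_x\le Z$. ∎

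The supremum over $F$ is inside the expectation. This is what allows a register update to depend arbitrarily on the new labeled column.

### B. A Finite-Length Bound

**Lemma 3.** For every admissible triple, every one-pass scheme with $K$-state registers has accuracy at most
$$m\,(A+Bn^{-a})^m\Big(\frac{K^\lambda}{n^{1-4a}}\Big)^a+5n^{-2a}.\tag{4}$$

*Proof.* Fix an entry $j$. We construct matrices $T_t$ on $[n]\times\mathcal U_t$ and distributions $\mu_t$ on $\mathcal U_t\subseteq[K]$, all determined by $\mathbf X^t$. Initially, $\mathcal U_0$ consists of the starting state and $T_0$ is a column of ones. Thus $\|T_0\|_{\mu_0}=1$, and $T_0^\circ=T_0$ because $\tau n\ge1$.

At time $t$, let $x$ be the new labeled column and write $f(u,y)=f_{j,t}(u,y,\mathbf X^t)$. Let $\mathcal U_t=f(\mathcal U_{t-1}\times\mathcal Y)$, let $\mu_t$ be the image of $\mu_{t-1}\otimes\nu$ under $f$, and put
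$$T_t(i,v)=\sum_{(u,y):\,f(u,y)=v}T_{t-1}^x(i,(u,y)).$$
Then $T_tF=T_{t-1}^x(F\circ f)$, and composition with $f$ preserves the $L^q$ norm. Hence $\|T_t\|_{\mu_t}\le\|T_{t-1}^x\|_{\mu_{t-1}\otimes\nu}$. Since $x$ is independent of $\mathbf X^{t-1}$, Lemma 2 gives
$$\mathbb E\|T_t\|_{\mu_t}\le(A+Bn^{-a})^t.\tag{5}$$

Say that $j$ is *flagged* at time $t$ if pruning $T_t$ deletes the element $(\sigma(j),M_{j,t})$. By induction on $t$,
$$T_t(i,u)=P\big(M_{j,t}=u,\ j\text{ is not flagged before time }t\ \big|\ \mathbf X,\ \sigma(j)=i\big).$$

*Flagged entries.* Pruning deletes at most $1/\tau$ elements from each column. By Hölder's inequality, the probability given $\mathbf X$ that $j$ is first flagged at time $t$ is
$$\frac1n\sum_{i,u}(T_t-T_t^\circ)(i,u)\le(\tau n)^{-a}\sum_u\|T_t\mathbb 1_u\|_p\le(\tau n)^{-a}\|T_t\|_{\mu_t}\sum_u\mu_t(u)^{1/q}.$$
The last sum is at most $K^{1-1/q}=K^{\lambda a}$. Summing over $t$ and using (5), the probability that $j$ is ever flagged is at most the first term of (4).

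*Unflagged entries.* The output may combine all registers, so we treat these entries jointly. Write $T_{j,m}$ for the final matrix of entry $j$. Fix a set $\mathcal S$ of $k$ entries. Condition on $\mathbf X$ and on the labels and data of the entries outside $\mathcal S$.

The restriction of $\sigma$ to $\mathcal S$ is then uniform over $k!$ bijections, and given this restriction the entries in $\mathcal S$ evolve independently. Each vector of final states $(u_j)_{j\in\mathcal S}$ determines one guess. So the probability that every entry in $\mathcal S$ is correctly matched and never flagged is at most
$$\frac1{k!}\prod_{j\in\mathcal S}\sum_u\max_iT_{j,m}^\circ(i,u)\le\frac1{k!}\prod_{j\in\mathcal S}\Big(\tau\sum_{i,u}T_{j,m}(i,u)\Big)\le\frac{(\tau n)^k}{k!}.$$
By the union bound, there are $k$ or more such entries with probability at most $(e^2\tau n^2/k^2)^k$. This is at most $2^{-k}$ for $k\ge4n\sqrt\tau$. The expected number of such entries is therefore at most $4n\sqrt\tau+1\le5n^{1-2a}$. ∎

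### C. Proof of Theorem 2

(i) A supporting line of $\varphi$ at $sR$ has a slope $\lambda\in[0,1]$ with $c_\lambda+\lambda sR=\varphi(sR)<R$. If this slope is zero, replace it by a small positive $\lambda$. The inequality $c_\lambda+\lambda sR<R$ persists because $c_\lambda$ is nonincreasing.

Choose $\epsilon$ and then $a$ so small that Lemma 1(ii) applies and
$$\delta:=(1-4a)R-\lambda sR-c_\lambda-\epsilon>0.$$
The first term of (4) is at most $e^{-a\delta m+o(m)}$. Any $c<\min\{a\delta/R,2a\}$ works.

(ii) Since $s<1/\eta$, there is a $\lambda$ covered by Lemma 1(i) with $\lambda s<1$. Choose $a$ so small that $(a,\lambda,1)$ is admissible and $\delta:=1-4a-\lambda s>0$. For $m\le n^a$, the bound (4) is at most
$$e^Bmn^{-a\delta}+5n^{-2a}.\tag{6}$$
Any $c<a\delta/2$ works. ∎

## VII. Special Cases

### A. Erasure and Binary Symmetric Database Models

Suppose first that $X$ is obtained by passing $Y$ through an erasure channel that keeps the symbol with probability $\alpha>0$. Then $I(U;X)=\alpha I(U;Y)$, so $\varphi(r)=\alpha\min\{r,H(Y)\}$. The capacity jumps from $0$ to $I_0$ at $s=1/\alpha$.

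In the *binary symmetric model*, $X$ is uniform on $\{\pm1\}$ and $Y$ is $X$ times an independent sign of mean $\rho\in(0,1)$. Let
$$d(\beta)=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta).$$
Then $I_0=d(\rho)$ and $\beta^2/2\le d(\beta)\le\beta^2$. By the Wyner–Ziv entropy inequality [20], $\varphi(d(\beta))=d(\rho\beta)$ for $\beta\in[0,1]$, and so $\eta=\rho^2$.

**Corollary 2.** In the binary symmetric model, the capacity for $1/\rho^2<s\le(\log2)/d(\rho)$ is given parametrically by
$$s=\frac{d(\beta)}{d(\rho\beta)},\qquad C(s)=d(\rho\beta),\qquad0<\beta\le1.$$
For larger $s$ it equals $d(\rho)$. If $s=(1-\Delta)/\rho^2$ with $0<\Delta<1$, every scheme with $K\le n^s$ has accuracy $O(mn^{-\Delta^2/24})$, with a constant depending only on $\rho$ and $\Delta$.

*Proof.* The capacity follows from Corollary 1. For the last claim, take $a=\Delta/12$ and $\lambda=\min\{1,\rho^2/(1-a)\}$. Then $(q-1)/(p-1)\ge\rho^2$, which by Bonami's inequality [21] implies (1) with $A=1$ and $\nu$ uniform. Moreover, $\lambda s\le1-\Delta+a$, so $\delta\ge\Delta/2$ in (6). For $m>n^a$ the claim is trivial. ∎

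Since $(\log 2)/d(\rho)<1.39/\rho^2$, a 39% increase in memory covers the whole passage from zero capacity to full capacity.

### B. Binary Symmetric Model with Shared Memory

Now replace the registers by a single state
$$M_t=f_t\big(M_{t-1},(Y_{j,t})_{j\in[n]},\mathbf X^t\big)$$
with at most $n^{sn}$ values. The output is a function of $(M_m,\mathbf X)$. Let $C_{\rm sh}(s)$ be the resulting capacity. Entries can now take turns using the memory, so the capacity stays positive below the threshold.

**Theorem 3.** In the binary symmetric model, for all $\rho\in(0,1)$ and $s\ge2$,
$$\tfrac1{28}\min\{\rho^2,s\rho^4\}\le C_{\rm sh}(s)\le256\min\{\rho^2,s\rho^4\}.$$

Thus, as $\rho\to0$, a constant fraction of the rate $I_0$ requires memory of order $n\log n/\rho^2$. This is the order of the size of the entire anonymized database at that rate.

The proof bounds the information gained from one short window of columns. Call a random labeling *spread* on a set $\mathcal J$ if
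$$P(\sigma|_{\mathcal S}=\alpha)\le n^{-3|\mathcal S|/4}\quad\text{for every }\mathcal S\subseteq\mathcal J\text{ and every assignment }\alpha.\tag{7}$$

**Lemma 4.** Consider binary symmetric databases with $\ell\le n$ entries and $w\le\log n/(8\rho^2)$ columns. Suppose that $\sigma$ is a random permutation that is independent of $\mathbf X$ and spread on $[\ell]$. If $M$ is a function of $(\mathbf X,\mathbf Y)$ with at most $K$ values, then
$$I(\sigma;M|\mathbf X)\le\rho^2(3\log K+n\log n)+2n/\rho^2.$$

*Proof.* List the positions $(j,t)$ as $k=1,\dots,\ell w$. Let $V_k=X_{\sigma(j),t}$ be the noiseless symbol behind $Y_k$. Put
$$G_k=(\mathbf X,M,Y_1,\dots,Y_{k-1}),\quad\hat V_k=\mathbb E[V_k|G_k],\quad\hat Y_k=\mathbb E[Y_k|G_k],\quad e_k=\mathbb E[V_k|\mathbf X,\mathbf Y]-\rho Y_k.$$

*Step 1: reduction to single symbols.* We have $I(\sigma;\mathbf Y|\mathbf X)\le\ell w\,d(\rho)$, and $V_k$ is a function of $(\sigma,\mathbf X)$. The chain rule gives
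$$I(\sigma;M|\mathbf X)=I(\sigma;\mathbf Y|\mathbf X)-I(\sigma;\mathbf Y|\mathbf X,M)\le\sum_k\big[d(\rho)-I(V_k;Y_k|G_k)\big].$$
Compare the law of $V_k$ given $(Y_k,G_k)$ with the law proportional to $P(v|G_k)(1+\rho vY_k)$. Nonnegativity of relative entropy gives
$$I(V_k;Y_k|G_k)\ge\mathbb E\log\frac{1+\rho V_kY_k}{1+\rho\hat V_kY_k}\ge d(\rho)-\rho\,\mathbb E[\hat V_kY_k].$$
Since $\hat Y_k$ is a function of $(\mathbf X,\mathbf Y)$,
$$\rho\,\mathbb E[\hat V_kY_k]=\rho\,\mathbb E[V_k\hat Y_k]=\rho^2\mathbb E\hat Y_k^2+\rho\,\mathbb E[e_k\hat Y_k]\le\tfrac32\rho^2\mathbb E\hat Y_k^2+\tfrac12\mathbb Ee_k^2.$$
By Pinsker's inequality,
$$\tfrac12\sum_k\mathbb E\hat Y_k^2\le\ell w\log2-H(\mathbf Y|\mathbf X,M)\le\log K+\ell w\,d(\rho).$$
Combining these bounds,
$$I(\sigma;M|\mathbf X)\le3\rho^2\big(\log K+\tfrac18n\log n\big)+\tfrac12\sum_k\mathbb Ee_k^2.\tag{8}$$

*Step 2: a side channel.* We add an erasure side channel, a device also used in [23]. Independently for each $k$, let $Z_k=V_k$ with probability $\rho^2$, and let $Z_k$ be an erasure otherwise. Let $P$ be the law of $(\mathbf X,\mathbf Y,\mathbf Z)$. Let $Q$ be the law under which $\mathbf X$ and all the pairs $(Y_k,Z_k)$ keep their marginals but are independent.

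Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality, this gives
$$D(P\|Q)\ge\sum_k\mathbb E\,D(P_{Z_k|\mathbf X,\mathbf Y}\|Q_{Z_k|Y_k})\ge\frac{\rho^2}2\sum_k\mathbb Ee_k^2.\tag{9}$$

*Step 3: a second moment.* Given $\sigma$, the likelihood ratio with respect to $Q$ is $\prod_k(1+V_k\xi_k)$. Here $\xi_k=\rho Y_k$ if $Z_k$ is erased, and $\xi_k=Z_k$ otherwise. Under $Q$, the variable $\xi_k$ has mean zero and variance $\kappa=2\rho^2-\rho^4\le1$.

Let $\sigma'$ be an independent copy of $\sigma$. Averaging first over the $\xi_k$ and then over $\mathbf X$ gives a product over cycles, as in [3]:
$$e^{D(P\|Q)}\le\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\mathbb E\prod_{\mathcal C}(1+\kappa^{|\mathcal C|})^w,$$
where $\mathcal C$ ranges over the cycles of $\sigma^{-1}\sigma'$.

Note that $w\kappa\le\frac14\log n$. The cycles of length at least three contribute a factor of at most $e^{nw\kappa^3/3}\le e^{\rho^4n\log n/3}$. If the remaining cycles cover a set $\mathcal S$, they contribute at most $n^{|\mathcal S|/4}$ and form an involution of $\mathcal S$. There are at most $2^{|\mathcal S|}n^{|\mathcal S|/2}$ such involutions. Given $\sigma$, each occurs with probability at most $n^{-3|\mathcal S|/4}$ by (7). The expected factor from these cycles is therefore at most $\sum_{\mathcal S}2^{|\mathcal S|}\le3^n$.

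Hence $D(P\|Q)\le\frac13\rho^4n\log n+n\log3$. Substituting into (9) and (8) proves the lemma. ∎

*Proof of Theorem 3.* For the lower bound, divide the entries into $k=\lceil6/(s\rho^2)\rceil$ nearly equal groups. Give each group its own window of $\lceil4\log n/\rho^2\rceil$ columns. Store the group's symbols during its window, match them by the information density test of Theorem 1, and keep only the labels. The window length times $I_0$ is at least $2\log n$, so the accuracy tends to one.

For large $n$, the buffer takes at most $\frac s2n\log n$ nats, and the labels take $n\log n\le\frac s2n\log n$. Every rate below $\rho^2/(4k)$ is thus matchable, and $\rho^2/(4k)\ge\frac1{28}\min\{\rho^2,s\rho^4\}$.

For the upper bound, let $R$ be matchable. Theorem 2, applied to registers large enough to store all the data, gives $R\le I_0\le\rho^2$. Split the columns into $k=\lceil m/w\rceil$ windows of length at most $w=\lfloor\log n/(8\rho^2)\rfloor$. As in [13], consider an observer who receives the state of the scheme at the end of each window. The observer also receives that window's labeled columns.

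The observer maintains a set $\mathcal J$ of unresolved entries, initially $[n]$, and knows $\sigma$ outside $\mathcal J$. The uniform prior is spread for $n\ge e^4$. After each window, the observer restores (7) for its posterior by a variant of the density-restoring procedure of [22]. While some $(\mathcal S,\alpha)$ violates (7), it asks whether $\sigma|_{\mathcal S}=\alpha$. If the answer is yes, it removes $\mathcal S$ from $\mathcal J$. Each answer shrinks either $\mathcal J$ or the support of the posterior, so the procedure terminates.

If a question has answer yes with probability $\pi>n^{-3|\mathcal S|/4}$, the entropy of its answer is at most
$$\pi\log(e/\pi)\le\pi|\mathcal S|\big(\tfrac34\log n+1\big).$$
Here $\pi|\mathcal S|$ is the expected number of entries that the question resolves.

In a new window, the resolved pairs of entries are independent of the remaining data and labels, given the transcript. After conditioning on those pairs, Lemma 4 applies to $\mathcal J$. So each window supplies at most $\Gamma=4s\rho^2n\log n+2n/\rho^2$ nats about $\sigma$.

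Let $N$ be the final number of resolved entries and $\Pi$ the whole transcript. Since $H(\sigma)\ge n\log n-n$ and $H(\sigma|\Pi)\le(n-\mathbb EN)\log n$, the chain rule gives
$$\mathbb EN\log n-n\le I(\sigma;\Pi)\le k\Gamma+\big(\tfrac34\log n+1\big)\mathbb EN.$$
Thus $\mathbb EN\le(4k\Gamma+8n)/\log n$.

The output is a function of $\Pi$. Given $\Pi$, each unresolved entry is matched correctly with probability at most $n^{-3/4}$. Since $k\le8\rho^2/R+1+o(1)$, accuracy tending to one requires
$$1\le16s\rho^2\big(8\rho^2/R+1\big).$$
If $s\rho^2\le1/32$, this gives $R\le256s\rho^4$. Otherwise $R\le\rho^2<32s\rho^4$. ∎

## VIII. Conclusion

For i.i.d. databases over finite alphabets, we have determined the capacity of one-pass matching with separate registers at every memory size $s\ne1/\eta$. Below $1/\eta$, polynomially many columns are necessary. For binary symmetric databases with shared memory and $s\ge2$, we have determined the order of the capacity.

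Both converses use the fact that a labeled column is unknown before its release. Whether they hold when the whole labeled database is known in advance remains open. So do the exact capacity with shared memory and the extension to the Markovian databases of [1].

## References

[1] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to database de-anonymization," *Proc. IEEE ISIT*, 2019. arXiv:1901.07655.

[2] A. Narayanan and V. Shmatikov, "Robust de-anonymization of large sparse datasets," *Proc. IEEE Symp. Security and Privacy*, 2008.

[3] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," *Proc. IEEE ISIT*, 2018.

[4] O. E. Dai, D. Cullina and N. Kiyavash, "Gaussian database alignment and Gaussian planted matching," arXiv:2307.02459.

[5] S. Bakirtas and E. Erkip, "Database matching under noisy synchronization errors," arXiv:2301.06796.

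[6] E. Tuncel, "Capacity/storage tradeoff in high-dimensional identification systems," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] R. Raz, "A time-space lower bound for a large class of learning problems," *Proc. FOCS*, 2017.

[9] S. Garg, R. Raz and A. Tal, "Extractor-based time-space lower bounds for learning," *Proc. STOC*, 2018.

[10] S. Garg, P. K. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise," *Proc. APPROX/RANDOM*, 2021.

[11] "An optimal memory lower bound for learning parity with noise," arXiv:2612.49123.

[12] "Sample–memory tradeoffs for one-pass learning with noisy labels," arXiv:2612.50783.

[13] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," *Proc. COLT*, 2018. arXiv:1803.01420.

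[14] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[15] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[16] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Ch. 11.

[18] O. Guédon and M. Rudelson, "$L_p$-moments of random vectors via majorizing measures," *Adv. Math.*, vol. 208, 2007.

[19] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Smoothing Brascamp–Lieb inequalities and strong converses of coding theorems," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[20] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

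[21] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chs. 9–10.

[22] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[23] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, vol. 19, 2008.
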